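# Tight Iteration Complexity of Exact Data-Driven Inverse Optimization for Totally Unimodular Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A data-driven inverse optimization problem (DDIOP) asks for $d$ objective weights under which $N$ observed solutions are optimal. Kitaoka showed that projected subgradient descent solves it exactly in $N^2d^{O(d)}$ iterations when the constraint matrix is totally unimodular and the variables have bounded range. Whether the method really needs exponentially many iterations was left undecided. We prove that its worst-case iteration complexity is $\min(N,d)^{\Theta(d)}$ for every $N\ge3$. On the probability simplex, the lower bound holds for network flows, from every initial point and for every learning rate, even one chosen with full knowledge of the instance. On the unit ball, two observations always need only polynomially many iterations. The same threshold applies to all algorithms: making two observed flows uniquely optimal takes linear time, while doing so for three shortest-path trees is as hard as general linear programming. For bounded subdeterminants, we show that the corresponding threshold for the margin lies between one observation and two.

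## 1. Introduction

Inverse optimization recovers an objective function from optimal decisions. Inverse shortest paths and inverse network flows are among its oldest problems (Burton and Toint, 1992; Ahuja and Orlin, 2001). In the data-driven version, one system is observed in $N$ states, such as different demands or capacities, and a single weight vector has to explain all $N$ decisions.

A standard method is projected subgradient descent (PSGD) on the suboptimality loss $\ell_{\rm sub}$ (Mohajerin Esfahani et al., 2018; Bärmann et al., 2018). Kitaoka (2024) proved that it reaches $\ell_{\rm sub}=0$ after $O(\gamma^{-2})$ iterations, where $\gamma=\gamma(\ell_{\rm sub})$ is the margin of the data. Kitaoka (2026a) then bounded $\gamma$ from below for integer linear programs (ILPs). Up to basic constants, this gives $N^2d^4$ iterations for M-convex sets and $N^2d^{d+1}4^{d-1}$ iterations for totally unimodular (TU) constraints.

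The TU class includes flows, assignments, shortest paths and minimum cuts, so it matters whether the second bound reflects the behavior of the algorithm. The tightness example of Kitaoka (2026a) does not decide this. It is not TU, and it shows only that $\gamma$ can be small. A small margin leaves open that a good learning rate terminates quickly.

In this paper, we determine the iteration complexity for TU constraints. The answer is governed by the number of observations. Throughout, $\nu:=\min(N,d)$.

### Contributions

- For $N\ge3$, we construct flow instances on which PSGD over the simplex needs $\nu^{\Omega(d)}$ iterations under every learning rate (Theorem 4.1). We prove a matching upper bound $\nu^{O(d)}$ (Corollary 4.3).
- On the unit ball, we show that the TU margin is at least $1/(4d^3)$ for $N\le2$. For $N\ge3$ its worst case is exponentially small, and equals $N^{-1}\nu^{-d/2}$ up to a factor $2^{O(d)}$ (Theorem 4.4).
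- We show that three observed shortest-path trees encode any system of linear inequalities with linear overhead, whereas two observed flows can be handled in linear time (Theorem 4.5).
- For ILPs with bounded subdeterminants, we prove that one observation has polynomial margin on the ball, and that two need not (Theorem 4.6).

We discuss earlier work in §2 and fix the setting in §3. The results are stated in §4 and compared with earlier bounds in §5. The proofs follow in §6 (margins), §7 (iterations) and §8 (linear programming).

## 2. Related Work

**Existing guarantees for the suboptimality loss.** The closest work is Kitaoka (2026a), whose setting we adopt. Kitaoka (2026b) carries its margin bounds over to online learning and obtains mistake bounds polynomial in the inverse margin. Oki and Sakaue (2026) obtain $O(d\log d)$ mistakes for M-convex sets, together with an $\Omega(d)$ regret lower bound. To our knowledge, no exponential iteration lower bound valid for all learning rates was known for TU constraints.

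**Large weights.** Threshold functions can require weights $d^{\Omega(d)}$ (Håstad, 1994). We use the related ill-conditioned matrices of Alon and Vu (1997). Preserving all shortest paths of a graph can require exponential aspect ratio (Bernstein et al., 2024), and exponential integer weights even in acyclic graphs (Wang and Wein, 2026; Lin, 2026). Exponentially small margins for flows are therefore not new in themselves. Large weights slow down the unit-step perceptron because its iterates are integral. That argument does not apply to real step sizes followed by projections.

**Universality.** Linear programming reduces to two-commodity flow (Itai, 1978), with nearly linear overhead (Ding et al., 2022), and to three-way transportation (De Loera and Onn, 2006). Theorem 4.5(B) is in this tradition. Its addition gadget is an inequality version of the classical addition of points using three families of parallel lines. On the tractable side, Broström and Holmberg (2008) study combinatorial conflicts between two prescribed shortest-path graphs.

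**Positioning of this paper.** We add the dependence on $N$, the thresholds at which exponential behavior begins, and lower bounds on the actual trajectory of PSGD. The main new tool is a linear potential that projection onto the simplex cannot push above its positive part (Lemma 7.1).

## 3. Problem Setup and Algorithms

The weight set $\Theta$ is either the Euclidean unit ball $B^d$ or the probability simplex $\Delta^{d-1}$. Sample $n\in\{1,\dots,N\}$ consists of a feasible set and an observed solution,
$$X_n=\{x\in\mathbb Z^d: Ax\le b^{(n)}\},\qquad x^{(n)}\in X_n .$$
A weight $\theta$ is *consistent* if every $x^{(n)}$ maximizes $\theta^\top x$ over $X_n$. It is *strictly consistent* if every $x^{(n)}$ is the unique maximizer. Strict consistency means that the prediction loss vanishes under every tie-breaking rule.

**Assumption 3.1.** The matrix $A$, which is common to all samples, and the vectors $b^{(n)}$ are integral. Each $X_n$ is finite, and some $\theta^*\in\Theta$ is strictly consistent.

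This is the linear-inequality setting of Kitaoka (2026a). We impose it throughout, except that in Theorem 4.5 the existence of $\theta^*$ is the question to be decided.

An instance has *unit range* if, on each $X_n$, each coordinate takes at most two consecutive values. It is a *flow instance* if the constraints are flow conservation and arc bounds in a fixed digraph with $d$ arcs. Flow instances are TU.

The loss is
$$\ell_{\rm sub}(\theta)=\frac1N\sum_{n=1}^N\max_{x\in X_n}\theta^\top(x-x^{(n)}),$$
and it vanishes exactly at the consistent weights. The margin is
$$\gamma=\max_{\theta\in\Theta}\ \min_{(x^n)_n\ne(x^{(n)})_n}\ \frac1N\sum_{n=1}^N\theta^\top(x^{(n)}-x^n),$$
where $x^n$ ranges over the vertices of $\operatorname{Conv}X_n$ and an empty minimum is $+\infty$.

PSGD starts at $\theta^1\in\Theta$. In iteration $t$ it computes a maximizer $x^{n,t}$ of $(\theta^t)^\top x$ over each $X_n$, breaking ties arbitrarily, and sets
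$$g^t=\frac1N\sum_n(x^{n,t}-x^{(n)}),\qquad \theta^{t+1}=\operatorname{Proj}_\Theta(\theta^t-\alpha_tg^t).$$
A *learning rate* is any sequence $\alpha_t\ge0$. The square root step length (SRSL) is $\alpha_t=\beta t^{-1/2}/\|g^t\|_2$, with $\alpha_t=0$ if $g^t=0$.

We use the following standard facts (Schrijver, 1986, Chapter 19).

- Total unimodularity is preserved by transposition, inversion, adjoining unit rows, and repeating or negating rows or columns. A matrix whose rows have the form $e_i-e_j$ or $\pm e_i$ is TU.
- If $A$ is TU and $b$ is integral, then $\{x:Ax\le b\}$ is an integral polyhedron.
- If $M$ is TU with $d$ rows, then the cone $\{y\ge0:My=0\}$ is generated by $0/1$ vectors with at most $d+1$ ones.

## 4. Main Results

### 4.1. Iteration complexity of PSGD

**Theorem 4.1.** Let $\Theta=\Delta^{d-1}$. There are absolute constants $c_1,d_0>0$ with the following property. For all $d\ge d_0$, $N\ge3$ and $\theta^1\in\Theta$, there is a unit-range flow instance such that, for every learning rate and every tie-breaking rule,
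$$\ell_{\rm sub}(\theta^t)>0\qquad\text{for all } t\le\nu^{c_1d}.$$

The instance is fixed before the learning rate is chosen. The theorem therefore covers Polyak steps, exact line search, and step sizes optimized in hindsight.

For $N,d\ge3$, put
$$\chi(N,d):=\max\big\{2^{\lfloor(d-1)/3\rfloor},\ (c_2\nu)^{d/2}\big\},$$
where $c_2\in(0,1)$ is an absolute constant fixed in §6.2. For $d\ge4$ we have $\chi(N,d)=\nu^{\Omega(d)}$.

**Theorem 4.2.** Let $\Theta=B^d$, $N,d\ge3$ and $0\ne\theta^1\in\Theta$. There is a unit-range TU instance such that, whenever $\alpha_t\|g^t\|_2\le\beta t^{-1/2}$ for all $t$, the equality $\ell_{\rm sub}(\theta^T)=0$ implies
$$eT\ge\left(\frac{\|\theta^1\|_2\,\chi(N,d)}{2\beta d^{3/2}}\right)^{2/(1+\beta^2)} .$$

**Corollary 4.3.** Fix $\beta>0$. The worst-case number of iterations of PSGD (SRSL), over initial points and unit-range TU instances, is

- $O(d^7)$ if $\Theta=B^d$ and $N\le2$, or if $\Theta=\Delta^{d-1}$ and $N=1$;
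- $\nu^{\Theta(d)}$ for either weight set if $N\ge3$, uniformly in $N$ as $d\to\infty$.

On the ball with $N\ge 3$ and $\beta=1/d$, it equals $\nu^d$ up to a factor $2^{O(d)}$.

### 4.2. Bounds on $\gamma(\ell_{\rm sub})$ for totally unimodular constraints

**Theorem 4.4.** The following hold for TU instances.

(A) If $\Theta=B^d$ and $N\le2$, or if $\Theta=\Delta^{d-1}$ and $N=1$, then $\gamma\ge1/(4d^3)$.

(B) For either weight set and every $N$,
$$\gamma\ge\frac{1}{Nd^2\,(e(\nu+1))^{(d-1)/2}} .$$

(C) For either weight set and all $N,d\ge3$, some unit-range instance has $\gamma\le1/(N\chi(N,d))$.

(D) For $\Theta=\Delta^{d-1}$ and $N=2$, there are unit-range flow instances with $\gamma\le2^{-\Omega(d)}$.

The threshold is one lower on the simplex because the constraint $\theta\ge0$ acts as an additional observation.

### 4.3. Three observations and linear programming

The *size* of an integer matrix $B$ is its number of rows and columns plus $\sum_{i,j}\lceil\log_2(1+|B_{ij}|)\rceil$.

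**Theorem 4.5.** (A) For flow instances with $N\le2$, one can decide in linear time whether a strictly consistent $\theta\in\mathbb R^d$ exists, and find one if it does.

(B) Given an integer matrix $B$ of size $s$ with no zero row, one can construct in $O(s)$ time an acyclic digraph with $O(s)$ arcs, three observed trees in it, and a linear map $\Pi$ such that
$$\Pi\big(\{\theta\in\mathbb R^d:\theta\text{ is strictly consistent}\}\big)=\{z:Bz>0\}.$$
Feasibility of linear inequalities reduces to strict consistency of three shortest-path trees with linear overhead in size. In particular, the latter problem is P-complete.

### 4.4. Extension: bounded subdeterminants

**Theorem 4.6.** Let $\Theta=B^d$, and let all square subdeterminants of $A$ have absolute value at most $D$, a positive integer.

(A) If $N=1$, then $\gamma\ge1/(3D^{5D^2+2}d^{5/2})$.

(B) For every $k\ge1$ there is an instance with $N=2$, $D=4$, $d=7k+3$ and $\gamma\le2^{-k}$.

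## 5. Comparison tables

**Table 1.** Iterations of PSGD (SRSL) on unit-range TU instances with fixed $\beta$. The bound of Kitaoka (2026a) is $N^2(4d)^d\operatorname{poly}(d)$ in every row.

| Setting | Upper bound | Lower bound |
|---|---|---|
| Ball, $N\le2$ | $O(d^7)$ | – |
| Ball, $N\ge3$ | $(e(\nu+1))^d\operatorname{poly}(d)$ | $\nu^{\Omega(d)}$ |
| Simplex, $N=1$ | $O(d^7)$ | – |
| Simplex, $N=2$ | $(3e)^d\operatorname{poly}(d)$ | – |
| Simplex, $N\ge3$ | $(e(\nu+1))^d\operatorname{poly}(d)$ | $\nu^{\Omega(d)}$, for every learning rate |

**Table 2.** The least number of observations for which the margin on the ball can be exponentially small in $d$.

| Forward problem | Least $N$ | Reference |
|---|---|---|
| General ILP | 1 | Kitaoka (2026a) |
| Subdeterminants at most a fixed $D\ge4$ | 2 | Theorem 4.6 |
| Totally unimodular | 3 | Theorem 4.4 |
| M- or M$^\natural$-convex | no fixed $N$ | Kitaoka (2026a) |

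## 6. Bounds on the constant $\gamma(\ell_{\rm sub})$

### 6.1. Proof of Theorem 4.4(A) and (B)

Let $A_n$ consist of the rows of $A$ that are tight at $x^{(n)}$.

**Lemma 6.1.** Let $A$ be TU.

(i) The point $x^{(n)}$ is the unique maximizer for $\theta$ if and only if $A_n$ has rank $d$ and $\theta=A_n^\top y$ for some $y>0$.

(ii) Suppose that $\theta=A_n^\top y$, where $y\ge0$, and that $y\ge1$ on $d$ linearly independent rows. Then $\theta^\top(x^{(n)}-x)\ge1$ for all $x\in X_n\setminus\{x^{(n)}\}$.

*Proof.* By integrality, the normal cone of $\operatorname{Conv}X_n$ at $x^{(n)}$ is generated by the rows of $A_n$. Statement (i) describes the interior of this cone. For (ii), the vector $A_n(x^{(n)}-x)$ is nonnegative and integral, and it cannot vanish on $d$ independent rows. ∎

*Proof of (A).* First let $\Theta=B^d$ and $N=2$. The matrix $[A_1^\top\mid-A_2^\top]$ is TU. By Lemma 6.1(i), the cone
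$$\{(y_1,y_2)\ge0:A_1^\top y_1=A_2^\top y_2\}$$
contains a strictly positive vector. Hence every coordinate lies in the support of a $0/1$ generator with at most $d+1$ ones. For such a generator, one of $y_1,y_2$ has at most $(d+1)/2\le d$ ones. The common value of the two sides therefore has entries of absolute value at most $d$.

Choose $d$ independent rows in each of $A_1,A_2$, and choose a generator for each of these $2d$ rows. Let $(y_1,y_2)$ be the sum of the generators, and put $\theta=A_1^\top y_1=A_2^\top y_2$. Then $\|\theta\|_2\le\|\theta\|_1\le2d^3$, and Lemma 6.1(ii) applies to both samples. Normalizing $\theta$ gives $\gamma\ge1/(2Nd^3)$.

For $N=1$ on the ball, take $A_2=A_1$. For $N=1$ on the simplex, perturb $\theta^*$ to be strictly positive and take $A_2=I$. Then $\theta=y_2\ge0$, and we normalize in $\ell_1$. ∎

*Proof of (B).* **Step 1 (unimodular subcones).** Strict consistency is an open condition. We may therefore perturb $\theta^*$ so that it lies in no proper subspace spanned by rows of $A$. In the simplex case we also make it positive.

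By Carathéodory's theorem, each $A_n$ has a nonsingular $d\times d$ submatrix $B_n$ such that $H_n\theta^*>0$, where $H_n:=B_n^{-\top}$ is TU. In the simplex case, also put $H_0=I$. The polyhedron
$$\{\theta:H_n\theta\ge\mathbf 1\text{ for all }n\}$$
is nonempty and pointed. Take a vertex $\theta=G^{-1}\mathbf 1$, where $G$ consists of $d$ independent rows of the matrices $H_n$. Lemma 6.1(ii) applies to $\theta$ in every sample.

**Step 2 (cofactors).** Consider a square submatrix $F$ of $G$ of order $j=d-1$. Its rows split into $q\le\nu+1$ TU blocks $F_i$, with $j_i\ge1$ rows each. Fischer's inequality and the Cauchy–Binet formula give
$$(\det F)^2\le\prod_i\det(F_iF_i^\top)\le\prod_i\binom{j}{j_i}\le\prod_i\Big(\frac{ej}{j_i}\Big)^{j_i}\le(eq)^j .$$
The last step uses that the distribution $(j_i/j)_i$ has entropy at most $\log q$. Since $|\det G|\ge1$, we obtain $\|\theta\|_1\le d^2(e(\nu+1))^{(d-1)/2}$. Normalizing $\theta$ proves the claim. ∎

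### 6.2. Ill-conditioned matrices with few colors

For a nonsingular matrix $G$, let $\chi(G)$ be the largest absolute value of an entry of $G^{-1}$. Call $G$ *$N$-colorable* if its rows can be colored with $N$ colors so that rows of the same color have disjoint supports.

We use the following theorem of Alon and Vu (1997). *There is an absolute constant $c_0\in(0,1)$ such that, for every $n\ge1$, some nonsingular $B\in\{0,1\}^{n\times n}$ has $\chi(B)\ge(c_0n)^{n/2}$.*

**Lemma 6.2.** Let $1\le n\le k$. For each of the following properties, some nonsingular $G\in\{0,1\}^{k\times k}$ has it.

(i) $G$ is $3$-colorable and $\chi(G)\ge2^{\lfloor(k-1)/3\rfloor}$.

(ii) $G$ is $(n+2)$-colorable and $\chi(G)\ge(c_0n/2)^{k/2}$.

*Proof.* (i) Write the rows as linear forms. The first is $v_0$, with color 3. For $0\le t<\lfloor(k-1)/3\rfloor$, add
$$v_t+v_t',\qquad v_t+v_t'',\qquad v_t'+v_t''+v_{t+1}$$
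with colors 1, 2 and 3. Add unit rows for any remaining coordinates. The matrix is unit triangular, and the solution of $Gv=e_1$ has $v_t=2^t$.

(ii) Write $k=n_1+\dots+n_q$ with $n/2\le n_j\le n$. Take Alon–Vu matrices $B_j$ of order $n_j$, and let the largest entry of $B_j^{-1}$ be in position $(c_j,r_j)$. Form the block diagonal matrix of the $B_j$. For each $j<q$, insert a $1$ in row $r_{j+1}$ of block $j+1$ and column $c_j$ of block $j$. Call the modified rows *link rows*.

The solution of $Gv=e_{r_1}$ has blocks
$$v^1=B_1^{-1}e_{r_1},\qquad v^{j+1}=-v^j_{c_j}B_{j+1}^{-1}e_{r_{j+1}} .$$
Hence $\chi(G)\ge\prod_j\chi(B_j)\ge(c_0n/2)^{k/2}$. Give the non-link rows of each block distinct colors in $\{1,\dots,n\}$. Color the link rows alternately $n+1$ and $n+2$. ∎

Set $c_2=c_0/6$. Taking $k=d$ and $n=\nu-2\ge\nu/3$, we obtain an $N$-colorable $G$ with $\chi(G)\ge\chi(N,d)$ for all $N,d\ge3$.

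### 6.3. Proof of Theorem 4.4(C)

Take this $G$. Its least singular value satisfies $\sigma\le1/\chi(N,d)$. Choose unit vectors $u,\lambda$ with
$$Gu=\sigma\lambda,\qquad G^\top\lambda=\sigma u .\tag{6.1}$$
Negate rows of $G$, together with the corresponding entries of $\lambda$, so that $\lambda\ge0$. Such sign changes are a known link between condition measures (Todd et al., 2001).

Write $G_r$ for the rows, and define
$$x^{(n)}=0,\qquad X_n=\Big\{-\sum_{r\in R}G_r: R\text{ is a set of rows of color }n\Big\}.$$
On the support of each row of color $n$, the coordinates are equal and range over $\{0,1\}$ or $\{-1,0\}$. All other coordinates are zero. Thus every $X_n$ is described by the one TU matrix consisting of all rows $e_i-e_j$ and $\pm e_i$. Constraints that a sample does not need receive a large right-hand side.

The weight $G^{-1}\mathbf 1$ is strictly consistent. In the simplex case, we make it nonnegative by negating coordinates of the whole instance. Each $-G_r$ is a vertex of its feasible set, and every $\theta\in B^d\supseteq\Delta^{d-1}$ satisfies
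$$\min_rG_r^\top\theta\le\frac{\lambda^\top G\theta}{\|\lambda\|_1}\le\sigma .$$
Hence $\gamma\le\sigma/N$. ∎

Part (D) is proved in §7.3.

### 6.4. Proof of Theorem 4.6

*Proof of (A).* Translate so that $x^{(1)}=0$. Let $V=\ker A_1$ and $k=\dim V$. Non-tight rows have slack at least $1$, and no two opposite nonzero points are feasible. Therefore
$$\text{no nonzero } g\in V\cap\mathbb Z^d\text{ satisfies }\|Ag\|_\infty\le1.\tag{6.2}$$

**Step 1 ($k\le(D-1)^2$).** This step follows Kuhlmann and Weismantel (2025), and we include the argument. Let $B_0$ be a row basis of $A_1$. Since $X_1$ is finite, $A$ has rank $d$. Complete $B_0$ to a nonsingular $d\times d$ submatrix $B$ of $A$ with $|\det B|$ as large as possible.

Let $r_1,\dots,r_k\in V$ be the columns of $B^{-1}$ that correspond to the added rows. Each minor of $M=[Ar_1,\dots,Ar_k]$ equals $\pm\det B'/\det B$ for another completion $B'$. It therefore has absolute value at most $1$.

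The group $B^{-1}\mathbb Z^d/\mathbb Z^d$ has order at most $D$. By (6.2), no $r_j$ lies in its zero class. Suppose that a class of order $h$ contains $h$ of the vectors, indexed by $J$.

For distinct $i,j\in J$, apply (6.2) to $r_i-r_j$. It gives a row of $M$ with entries $\pm(1,-1)$ in columns $i,j$. The entry of this row in any other column $l\in J$ is an integer. If it were nonzero, it would equal the entry in column $i$ or $j$, say $i$. Together with the row for the pair $i,l$, this would give a minor $\pm2$. So the row restricted to $J$ is $\pm(e_i-e_j)$.

Take these rows for consecutive elements of $J$. Together with an arbitrary row of $M$, they form a minor equal, up to sign, to the sum of that row over $J$. Hence the nonzero integer vector $\sum_{j\in J}r_j$ contradicts (6.2). Each of the at most $D-1$ nonzero classes thus contains at most $D-1$ of the vectors.

**Step 2 (short feasible directions).** Let $\mathcal T$ be the set of $g\in X_1$ such that $(g,-Ag)$ belongs to the Graver basis of $[A\mid I]$. By conformal decomposition, each nonzero point of $X_1$ is a sum of elements of $\mathcal T$ (Onn, 2010, Chapter 3).

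The primitive integer circuits of $[A\mid I]$ have entries of absolute value at most $D$. By Carathéodory's theorem, a Graver element is a conformal nonnegative combination of at most $d$ circuits, and of at most $k$ if $g\in V$. By minimality, the coefficients are at most $1$. So $\|g\|_\infty\le dD$ on $\mathcal T$, and $\|g\|_\infty\le kD$ on $\mathcal T\cap V$.

**Step 3 (the weight).** Choose $k$ coordinates onto which $V$ projects injectively. Consider the system $\eta^\top g\le-1$ for $g\in\mathcal T\cap V$, with $\eta$ supported on these coordinates. It is feasible, because $\theta^*$ is strictly consistent. By Cramer's rule it has a solution with
$$\|\eta\|_1\le k(k^2D)^k\le F:=D^{5D^2}.$$
Let $a$ be the sum of the rows of $B_0$. It vanishes on $V$, and $a^\top g\le-1$ for $g\in\mathcal T\setminus V$. Hence $\theta=\eta+(dDF+1)a$ satisfies $\theta^\top g\le-1$ on $\mathcal T$, and so on $X_1\setminus\{0\}$. Finally, $\|\theta\|_2\le3D^2Fd^{5/2}$. ∎

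*Proof of (B).* A binary variable $x_z$ will let the first observation do the work of two.

**Step 1 (the instance).** Name the coordinates $z,w,p_0,\dots,p_k$ and $q_t,r_t,u_t,u_t',v_t,v_t'$ for $0\le t<k$. With $t$ in this range, define two families of ordered pairs and a partition:

- $\mathcal P_0$ consists of $(p_t,q_t)$ and $(v_t,v_t')$;
- $\mathcal P_1$ consists of $(p_t,r_t)$ and $(u_t,u_t')$;
- $\mathcal B$ consists of $\{z\}$, $\{p_0,w\}$, $\{q_t,u_t\}$, $\{r_t,v_t\}$ and $\{u_t',v_t',p_{t+1}\}$.

Let $y$ be $0$ on $r_t,v_t$, be $2$ on $w,q_t,u_t$, and be $1$ elsewhere. Then $y-e_w$ is a nonnegative combination of the indicator vectors of the blocks of $\mathcal B$.

Both observed solutions are $0$. Let $X_2$ consist of the vectors in $\{-1,0\}^d$ that are constant on each block. Let $\iota_i^h\in\{0,1\}$ indicate whether coordinate $i$ occurs in $\mathcal P_h$. Define $X_1$ by $0\le x_z\le1$ and
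$$0\le x_i-y_ix_z\le\iota_i^0(1-x_z)+\iota_i^1x_z\quad(i\ne z),$$
$$x_i-x_j\le h\quad((i,j)\in\mathcal P_h,\ h=0,1).$$
When $x_z=h$, the bounds imply the constraints of $\mathcal P_{1-h}$. The points of $X_1$ are therefore
$$hy+\sum_{(i,j)\in\mathcal P_h}\xi_{ij},\qquad h\in\{0,1\},\quad \xi_{ij}\in\{0,\ e_j,\ e_i+e_j\}.\tag{6.3}$$

Let $A$ collect the rows of both descriptions. Up to sign, a row involving $x_z$ and another variable reads $x_i-\kappa x_z$ with $-1\le\kappa\le3$. Write
$$\kappa=[\kappa\ge1]+[\kappa\ge2]+[\kappa\ge3]-[\kappa\le-1].$$
This expresses column $z$ as a signed sum of four columns, where the bounds on $x_z$ itself are assigned to the first. Substituting any one of them for column $z$ leaves only difference, unit and zero rows. So all subdeterminants of $A$ have absolute value at most $4$.

**Step 2 (a strictly consistent weight).** Put weight $2^t$ on $p_t,u_t,v_t$ and weight $-2^t$ on $q_t,r_t,u_t',v_t'$. Put $-1$ on $w$ and $0$ on $z$. All pair sums and block sums vanish, and the points (6.3) with $h=1$ have value at most $-1$.

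Subtract a small $\delta>0$ on $q_t,v_t'$, and add $2\delta$ on $z,w,u_t,r_t,u_t'$. The pair sums in $\mathcal P_0$ become negative and the block sums become positive. The resulting weight is strictly consistent.

**Step 3 (the margin).** Let $\theta\in B^d$ be consistent. Its block sums are nonnegative, and its pair sums in $\mathcal P_0$ are nonpositive. Put
$$\epsilon_t=(\theta_{p_t}+\theta_{r_t})_++(\theta_{u_t}+\theta_{u_t'})_+ .$$
The points (6.3) with $h=1$ give
$$0\le\sum_t\epsilon_t\le-\theta^\top y\le-\theta_w\le\theta_{p_0}.$$
Since $-\theta_{v_t'}\ge\theta_{v_t}\ge-\theta_{r_t}$ and $\theta_{u_t}\ge-\theta_{q_t}\ge\theta_{p_t}$, we also have
$$\theta_{p_{t+1}}\ge-\theta_{u_t'}-\theta_{v_t'}\ge2\theta_{p_t}-\epsilon_t .$$
Thus $1\ge\theta_{p_k}\ge2^{k-1}\theta_{p_0}$. The vertex $-e_{p_0}-e_w$ of $X_2$ has gap $\theta_{p_0}+\theta_w\le2^{1-k}$, so $\gamma\le2^{-k}$. ∎

## 7. Iteration bounds for totally unimodular programs

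### 7.1. A potential that no learning rate can raise quickly

Fix a coordinate $o$ and a probability vector $\omega$, and put
$$\varphi(\theta)=\theta_o-\omega^\top\theta .$$

**Lemma 7.1.** Let $\Theta=\Delta^{d-1}$, and let all observed solutions be $0$. Suppose that
$$\sum_n\max_{x\in X_n}(-\varphi(x))\le\varepsilon,\qquad\varphi(\theta^1)\le0 .$$
Then $\varphi(\theta^t)\le2(t-1)\varepsilon$ for every learning rate.

*Proof.* The projection of a vector $y$ onto the simplex has coordinates $(y_i-\tau)_+$, where $\tau$ is the unique number that makes their sum $1$.

**Step 1 (long steps have no further effect).** Let $y=\theta-\alpha g$, where $\theta\in\Delta^{d-1}$, $g\in N^{-1}\mathbb Z^d$ and $\alpha\ge2N$. Let $J$ be the set of coordinates at which $g$ is smallest. For $j\in J$ and $i\notin J$,
$$y_i\le y_j+1-\alpha/N\le y_j-1\le\tau .$$
So the projection vanishes outside $J$. On $J$, the vector $y$ differs from $\theta$ by a constant, which is absorbed into $\tau$. The projection is therefore the same for all $\alpha\ge2N$, and we may assume that $\alpha_t\le2N$.

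**Step 2 (one iteration).** For $y=\theta^t-\alpha_tg^t$, the hypothesis now gives $\varphi(y)\le\varphi(\theta^t)+2\varepsilon$. Since $\omega$ is a probability vector,
$$(y_o-\tau)_+=\Big(\varphi(y)+\sum_i\omega_i(y_i-\tau)\Big)_+\le\varphi(y)_++\sum_i\omega_i(y_i-\tau)_+ .$$
That is, $\varphi(\theta^{t+1})\le\varphi(y)_+$. The claim follows by induction. ∎

### 7.2. Realizing inequalities by flows

A *row system* is a nonempty finite list of vectors $r\in\{0,\pm1\}^m$, each with at least two nonzero entries. Every row is assigned to a sample and to a *group*, subject to two conditions.

- Rows of the same sample lie in different groups.
- Rows of the same sample have disjoint supports, except that a row may have one *twin*. Twins share exactly one coordinate and have the same sign there.

The support of a group is the union of the supports of its rows. Let $S$ be the sum of the sizes of the group supports.

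**Lemma 7.2.** For every $d\ge m+5S$, there is a digraph with $m$ *main arcs* and $d-m$ *connectors*, with unit-range sets $X_n$ of circulations defined by arc bounds, and with a circulation $z_r$ for each row, such that the following hold.

(a) $z_r$ equals $-r$ on the main arcs and is $0/1$-valued on the connectors. Every connector is used by some $z_r$.

(b) $X_n$ contains $0$ and the $z_r$ of sample $n$. Every element of $X_n$ is a sum of distinct such $z_r$.

*Proof.* Start with $m$ vertex-disjoint main arcs. For a group with support $\{i_1,\dots,i_q\}$, create new vertices $h_1,\dots,h_q$, and put $h_{q+1}=h_1$. For each $j$, add five connectors: from $h_j$ to both ends of arc $i_j$, from both ends to $h_{j+1}$, and from $h_j$ directly to $h_{j+1}$.

For a row $r$ of this group, let $z_r$ travel once around the ring. It crosses arc $i_j$ forward if $r_{i_j}=-1$ and backward if $r_{i_j}=1$. It takes the direct connector if $r_{i_j}=0$. Delete the unused connectors, and subdivide a remaining connector until there are $d$ arcs.

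In sample $n$, restrict the flow on each arc used by one of its $z_r$ to lie between $0$ and the value of $z_r$ there. Fix all other flows at $0$. The cycles of a sample are vertex-disjoint, except that twins share one arc and its ends. Each component therefore carries either nothing or exactly one of its cycles. ∎

**Lemma 7.3.** Suppose that a row system, a main coordinate $o$, and a probability vector $\omega$ on the main coordinates satisfy the following.

- (H1) Some $\theta\in\mathbb R^m_{\ge0}$ has $r^\top\theta>0$ for all rows.
- (H2) If $\theta\in\mathbb R^m_{\ge0}$ has $r^\top\theta\ge0$ for all rows, then $\theta_o=\max_i\theta_i$ and $\omega^\top\theta\le\frac34\theta_o$.
- (H3) $\sum_r|\varphi(r)|\le\varepsilon$.

Then the instance of Lemma 7.2, with all observed solutions $0$, satisfies Assumption 3.1 on the simplex. For each $\theta^1$, its arcs can be numbered so that $\ell_{\rm sub}(\theta^t)>0$ for all $t\le1/(8d^2\varepsilon)$ and all learning rates.

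*Proof.* Extend the weight in (H1) by zero on the connectors and normalize it. By (a) and (b), it is strictly consistent.

Let $\theta\in\Delta^{d-1}$ be consistent. Then $\theta^\top z_r\le0$, so $r^\top\theta$ is at least the total weight of the connectors on $z_r$. In particular, (H2) applies, and every connector has weight at most $m\theta_o$. Hence $1\le d^2\theta_o$, and
$$\varphi(\theta)\ge\theta_o/4\ge1/(4d^2).$$

Number the arcs so that $o$ is a smallest coordinate of $\theta^1$. Then $\varphi(\theta^1)\le0$. Since $-\varphi(z_r)=\varphi(r)$, conditions (b) and (H3) give the other hypothesis of Lemma 7.1. Thus $\varphi(\theta^t)<1/(4d^2)$ for $t\le1/(8d^2\varepsilon)$. ∎

### 7.3. Proof of Theorems 4.1 and 4.4(D)

We write rows as linear forms in the main weights. A sample that receives no row has $X_n=\{0\}$.

**Step 1 (three observations).** The main weights are $\theta_o$, the variables $a_t,b_t,b_t',b_t''$ for $0\le t\le k$, and the variables $a_t',a_t''$ for $0\le t<k$. Let $\Sigma_a$ be the sum of all $a$-variables, and $\Sigma_b$ the sum of all $b$-variables. Take the following rows for all $t$ at which they are defined.

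| Sample | Rows |
|---|---|
| 1 | $a_t-a_t'$, $\quad a_t-a_t''$, $\quad b_t'-b_t$, $\quad b_t''-b_t$ |
| 2 | $b_0-a_0$, $\quad a_t'+a_t''-a_{t+1}$, $\quad b_{t+1}-b_t'-b_t''$ |
| 3 | $\theta_o+\Sigma_a-\Sigma_b$ |

The rows of sample 1 come in twins. With each row in its own group, this is a row system with $m+5S=O(k)$.

For (H1), take $a_t=3$, $a_t'=a_t''=2$, $b_t=4^{t+1}$, $b_t'=b_t''=b_t+1$ and $\theta_o=\Sigma_b$.

For (H2), the rows give $a_0\le b_0$, $a_{t+1}\le2a_t$ and $b_{t+1}\ge2b_t$. Hence each $a$-variable is at most the corresponding $b$-variable. The only unmatched variables are $b_k'$ and $b_k''$, so the last row gives
$$\theta_o\ge b_k'+b_k''\ge2b_k .$$
Every main weight other than $\theta_o,b_k',b_k''$ is at most $b_k$. Thus (H2) holds for any $\omega$ supported on the $a$-variables.

For (H3), let $\omega$ give mass $2^t/Z$ to each $a$-variable with index $t$, where $Z\ge2^k$ is the normalizing constant. Then $\varphi(r)=0$ for every row except $b_0-a_0$, where it equals $1/Z$.

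We can take $k=\Omega(d)$. Lemma 7.3 then gives the lower bound $2^k/(8d^2)=2^{\Omega(d)}$.

If only samples 1 and 2 are kept, every consistent weight in the simplex still satisfies $b_0\le2^{-k}$. The circulation of the row $b_0-a_0$ is a vertex, as is every feasible point of a unit-range instance. Its gap is at most $b_0$. This proves Theorem 4.4(D).

**Step 2 (many observations).** Let $N\ge5$ and $n=\min(N-4,k)$. Take $G$ from Lemma 6.2(ii), and suppose that $\chi(G)\ge2$.

Let $v$ be a column of $G^{-1}$ containing its largest entry. Negate columns of $G$ so that $v\ge0$, and put $\omega=v/\|v\|_1$. Then $\|G\omega\|_1\le1/\chi(G)$. Next, negate rows of $G$ so that $\lambda:=G^{-\top}\mathbf 1\ge0$. This does not change $\|G\omega\|_1$.

Each coordinate $i$ occurs in some row of $G$. That row gives $\omega_i-(1-\omega_i)\le1/2$, so $\omega_i\le3/4$.

The main weights are $a,b\in\mathbb R^k$, $h$ and $\theta_o$, and $\omega$ is placed on $a$. The rows are
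$$\big(G(b-a)\big)_i\quad(1\le i\le k),\qquad h-\Sigma_b,\qquad\theta_o+\Sigma_a-\Sigma_b-h .$$
Assign the first $k$ rows to samples by their colors, and give each of the last two rows a sample of its own. This uses at most $n+4\le N$ samples. The non-link rows of each block of $G$ form one group, and every other row forms its own group. Again $m+5S=O(k)$.

For (H1), take $a$ to be a large multiple of $\mathbf 1$ and $b=a+G^{-1}\mathbf 1$. Then choose $h$, and after it $\theta_o$, sufficiently large.

For (H2), we have $\Sigma_b-\Sigma_a=\lambda^\top G(b-a)\ge0$. Hence
$$\theta_o\ge h\ge\Sigma_b\ge\Sigma_a,\qquad\omega^\top a\le\tfrac34\Sigma_a\le\tfrac34\theta_o .$$

For (H3), $\varphi$ vanishes on the last two rows and equals $(G\omega)_i$ on row $i$. So we may take $\varepsilon=1/\chi(G)$.

Lemma 7.3 gives the lower bound $(c_0n/2)^{k/2}/(8d^2)$, with $k=\Omega(d)$ and $n=\Omega(\nu)$. Once $\nu$ exceeds an absolute constant, $\chi(G)\ge2$ holds and this bound is $\nu^{\Omega(d)}$. For smaller $\nu$, Step 1 already gives $\nu^{\Omega(d)}$. ∎

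**Remark 7.4.** The same instances are hard for the multiplicative update $\theta_i^{t+1}\propto\theta_i^t\exp(-\alpha_tg_i^t)$ started at the barycenter. The quantity $\varphi(\log\theta^t)$ starts at $0$ and grows by at most $\alpha_t\varepsilon/N$ per iteration. By (H2) and the inequality of arithmetic and geometric means, it is at least $\log(4/3)$ at any positive consistent weight. Termination therefore requires $\sum_t\alpha_t\ge\nu^{\Omega(d)}$.

### 7.4. Proof of Theorem 4.2

Use the instance of §6.3. Permute its coordinates so that the largest entries of $u$ and $\theta^1$ in absolute value are in the same position. Then negate coordinates so that $u_i\theta_i^1\le0$ for all $i$. This gives $u^\top\theta^1\le-\|\theta^1\|_2/d$. In contrast, a consistent $\theta$ has $G\theta\ge0$, so $u^\top\theta\ge0$ by (6.1).

The vector $-Ng^t$ is a sum of distinct rows of $G$. Hence $|u^\top g^t|\le\sigma\|\lambda\|_1/N$. A nonzero $g^t$ has norm at least $1/N$, so
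$$|u^\top g^t|\le\sigma\sqrt d\,\|g^t\|_2 .$$

On the ball, $\theta^{t+1}=(\theta^t-\alpha_tg^t)/\kappa_t$ for a scalar $\kappa_t\ge1$. Since $(\theta^t)^\top g^t=\ell_{\rm sub}(\theta^t)\ge0$, we have $\kappa_t^2\le1+\beta^2/t$. Thus $K_t:=\prod_{j<t}\kappa_j\le(et)^{\beta^2/2}$, and
$$K_T\,u^\top\theta^T=u^\top\theta^1-\sum_{t<T}K_t\alpha_t\,u^\top g^t\le-\frac{\|\theta^1\|_2}{d}+2\beta\sigma\sqrt d\,(eT)^{(1+\beta^2)/2}.$$
If $\theta^T$ is consistent, the left-hand side is nonnegative. The theorem follows from $\sigma\le1/\chi(N,d)$. ∎

### 7.5. Proof of Corollary 4.3

The lower bounds are Theorems 4.1 and 4.2. For the upper bounds, we use the classical perceptron argument, which avoids a factor $N^2$.

Let $\theta^\dagger$ attain $\gamma$, and put $\mu=N\gamma$. In a unit-range instance every feasible point is a vertex. So $(\theta^\dagger)^\top(x^{(n)}-x)\ge\mu$ for all $x\in X_n\setminus\{x^{(n)}\}$.

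Suppose that $\theta^t$ is inconsistent, and that $x^{n,t}\ne x^{(n)}$ for exactly $q\ge1$ samples. Then $-(\theta^\dagger)^\top g^t\ge q\mu/N$ and $\|g^t\|_2\le q\sqrt d/N$. Since $(\theta^t)^\top g^t\ge0$ and the projection is nonexpansive,
$$\|\theta^{t+1}-\theta^\dagger\|_2^2\le\|\theta^t-\theta^\dagger\|_2^2-\frac{2\beta\mu}{\sqrt{dt}}+\frac{\beta^2}{t}.$$
If the first $T$ iterates are inconsistent, summing over $\lceil T/2\rceil\le t\le T$ gives $\beta\mu\sqrt{T/d}\le4+2\beta^2$. Hence
$$T\le\frac{d\,(4+2\beta^2)^2}{\beta^2(N\gamma)^2}.$$
Substituting Theorem 4.4(A) and (B) gives the upper bounds. For $\beta=1/d$ and $\|\theta^1\|_2=1$, this upper bound is $\nu^d2^{O(d)}$, and the lower bound of Theorem 4.2 is $\nu^d2^{-O(d)}$. ∎

## 8. Reduction from linear programming

### 8.1. Proof of Theorem 4.5(A)

We may assume $N=2$. For flows, Lemma 6.1(i) has two parts. First, the arcs strictly between their bounds in sample $n$ must form a forest. Second, there must be a potential $\pi^n$ such that
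$$\theta_e-(\pi^n_j-\pi^n_i)\in I_e^n\qquad\text{for each arc } e=(i,j).$$
Here $I_e^n$ is $\{0\}$, $(0,\infty)$, $(-\infty,0)$ or $\mathbb R$, according as neither bound, only the upper bound, only the lower bound, or both bounds are tight.

Put $\pi=\pi^2-\pi^1$. Eliminating $\theta_e$ leaves the condition $\pi_j-\pi_i\in I_e^1-I_e^2$, and this difference is again one of the four sets. We thus have a system of equalities and strict comparisons between vertex potentials. It is decided and solved by contracting the equalities and sorting topologically. Given a solution, set $\pi^1=0$ and choose each $\theta_e$ separately. All steps take linear time. ∎

### 8.2. Proof of Theorem 4.5(B)

**Step 1 (comparisons on three axes).** The digraph has three roots $1,2,3$, a layer of middle vertices and a layer of sinks. Each root has an arc to each middle vertex. In sample $n$, root $n$ sends one unit to each of certain sinks. Flows are nonnegative and there are no capacities.

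For a middle vertex $v$, define its coordinates
$$p_i(v)=\theta_{i+1,v}-\theta_{i+2,v}\qquad(i\bmod3).$$
These sum to zero and are otherwise arbitrary.

To impose $p_i(v)>p_i(w)$, add a sink $c$ with arcs from $v$ and $w$. It has unit demand in samples $i+1$ and $i+2$. In the observations, root $i+1$ reaches it through $v$, and root $i+2$ reaches it through $w$. Both choices are uniquely optimal exactly when
$$\theta_{i+1,v}-\theta_{i+1,w}>\theta_{wc}-\theta_{vc}>\theta_{i+2,v}-\theta_{i+2,w}.$$
The middle term occurs in no other condition. It can be chosen suitably if and only if $p_i(v)>p_i(w)$.

Fix a middle vertex $v_0$ and measure all coordinates relative to it. Then $0$ is available for comparisons on every axis. Add a vertex $v_j$ for each variable, and define $\Pi$ by $z_j=p_1(v_j)$.

**Step 2 (addition).** Call a coordinate a *lower term* for a linear form $\phi$ if the comparisons force it to be at most $\phi(z)$. Define *upper terms* in the same way. The coordinate $p_1(v_j)$ is both a lower and an upper term for $z_j$.

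Suppose that we have lower terms for $\phi$ and $\psi$ on two different axes. Add a vertex whose coordinates on those axes are required to be smaller than these terms. Its third coordinate is an upper term for $-(\phi+\psi)$. The same construction works with "lower" and "upper" exchanged and the comparisons reversed.

Taking $\psi=0$ gives a lower term for $-z_j$. Using $\psi=0$ twice moves any lower term to any axis. Consequently, $O(1)$ new vertices turn lower terms for $\phi$ and $\psi$ into a lower term for $\phi+\psi$.

By doubling and adding, construct a lower term for each row of $Bz$, and require it to be positive. The total number of arcs is $O(s)$.

**Step 3 (correctness).** Every strictly consistent weight has $Bz>0$ by construction. Conversely, let $Bz>0$. Set $p(v_j)=(z_j,-z_j,0)$, and let each later vertex satisfy its two comparisons with slack $\delta>0$. As $\delta\to0$, every term converges to the value of its form. The final comparisons therefore hold for small $\delta$.

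All root-to-sink paths have two arcs. Adding a constant to all weights and rescaling thus moves any solution into the simplex. Subtracting the weights from a large constant turns the observations into shortest-path trees with positive lengths.

**Step 4 (general linear inequalities).** Consider an integer system $Mx\le b$ in $n$ variables, where $[M\mid b]$ has size $s$. Every subdeterminant of $M$ has absolute value at most $\prod_{i,j}(1+|M_{ij}|)\le2^s$. We claim that the system is feasible if and only if
$$\delta>0,\qquad t-(n+1)2^s\delta>0,\qquad tb+\delta\mathbf 1-Mx>0\tag{8.1}$$
is feasible.

One direction follows by taking $t=1$ and $\delta$ small. For the other, suppose that $Mx\le b$ is infeasible. Farkas' lemma and Cramer's rule give an integer vector $y\ge0$ with $y^\top M=0$, $y^\top b\le-1$ and $\|y\|_1\le(n+1)2^s$. Multiplying the last part of (8.1) by $y$ contradicts the first two parts.

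System (8.1) has size $O(s)$, and all the constructions can be carried out in logarithmic space. Feasibility of linear inequalities is P-hard (Dobkin et al., 1979). Strict consistency is in P, because Lemma 6.1(i) expresses it as a linear program. ∎

## 9. Conclusion

For TU constraints and at least three observations, PSGD needs $\min(N,d)^{\Theta(d)}$ iterations in the worst case. On the simplex, no learning rate avoids this. The exponential bound of Kitaoka (2026a) thus has the right form for $N\ge d$, and improves to $2^{O(d)}$ for fixed $N$. On the ball, bounded subdeterminants guarantee a polynomial margin for one observation, and total unimodularity guarantees it for two. With three observations, inverse shortest paths already contain general linear programming.

Our iteration lower bounds concern PSGD and multiplicative updates. They do not apply to cutting-plane methods. Three questions remain open: whether Theorem 4.1 holds for $N=2$, what the best constant in its exponent is, and whether Theorem 4.6(B) holds for $D=2$ or $D=3$.
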